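\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tn}{\tilde\nabla}
\newcommand{\NEgap}{\textup{\texttt{NE-gap}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\ri}{ri}
\allowdisplaybreaks

\title{Limits of gradient play in stochastic games:\\ strict equilibria, volume preservation, and discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
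We determine which Nash equilibria (NEs) independent policy gradient learners can reach in general-sum stochastic games. The agents use directly parameterized policies, REINFORCE estimates, and square-summable polynomial stepsizes, possibly on different timescales. If rewards are positive and all states are visited, then from every initial policy the probability of converging to any given quasi-strict mixed NE is zero. Hence in almost every game, and in almost every zero-sum game, the learnable NEs are exactly the strict ones. The proof combines a conserved volume with a new non-convergence theorem for stochastic approximation that needs no unstable eigenvalue. The common discount factor is essential. If two agents discount differently, by any amount, there is an open set of rewards for which the same algorithm converges almost surely to a mixed NE.
\end{abstract}

\section{Introduction}
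Gradient play is a basic model of multi-agent reinforcement learning: each agent follows the policy gradient of its own reward and treats the others as part of the environment. Zhang, Ren and Li \cite{ZRL} showed that its fixed points in a stochastic game (SG) are exactly the Nash equilibria (NEs), and that strict NEs attract nearby policies. For Markov potential games they also proved that fully mixed NEs are saddle points, and gave a sample-based algorithm (see also \cite{LOPP}). Their analysis leaves open the fate of partially mixed NEs, and of all mixed NEs when there is no potential.

Many SGs have only mixed equilibria, so it matters whether \emph{agents who learn from samples can ever converge to one}. Linearization does not answer this question. On an open set of two-agent games the Jacobian at the equilibrium has purely imaginary spectrum. The outcome then depends on nonlinear terms, which are rational functions of the policies, and on how they interact with noise, projection and exploration. In Section \ref{sec:unequal} we give two games with this type of linearization in which convergence has probability zero and one, respectively.

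\medskip\noindent\textbf{Contributions.} Our main result is that sample-based gradient play converges to a quasi-strict mixed NE with probability zero (Theorem \ref{thm:main}). This holds for any number of agents, every initial policy and any separation of timescales within our range of stepsizes. It persists under arbitrary square-summable corrections to the gradients, and it extends from equilibria to sets of volume zero. A classification follows (Theorem \ref{thm:generic}). In almost every game, almost every run either converges to a strict NE or fails to drive the NE-gap to zero, and every strict NE is locally attracting. The same holds within the class of zero-sum games.

The main tool is a general theorem on stochastic approximation (Theorem \ref{thm:SA}). A recursion with nondegenerate noise cannot approach a given null set unless the accumulated divergence of its mean field is unbounded below. For gradient play this accumulated divergence is bounded, because the mean dynamics preserve the volume with density $\det(I-\gamma P_\theta)^2$.

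That density depends on the discount factor $\gamma$, and the agents must share it. For every pair $\gamma_1\ne\gamma_2$ we construct an open set of rewards for which gradient play converges to a mixed NE almost surely, from every initial policy (Theorem \ref{thm:unequal}). For two agents, therefore, mixed NEs are generically unlearnable in all environments if and only if the discount factors coincide.

\medskip\noindent\textbf{Comparison to other works on the stability of NEs:}
For general SGs, Giannou et al.\ \cite{GLMV} give sufficient conditions for local convergence of sample-based gradient play. We prove a converse. In zero-sum SGs, Daskalakis, Foster and Golowich \cite{DFG} use two timescales to obtain a guarantee for the slower agent, on average over iterations. Our result concerns the last iterate of the joint policy.

In one-shot games, volume preservation rules out asymptotic stability of mixed NEs for deterministic continuous-time dynamics \cite{EA,Flokas}. For discrete-time regularized learning with noise, \cite{GVM} shows that mixed NEs are not stable and attracting with arbitrarily high probability, which leaves room for convergence with positive probability. Mixed limits are excluded in \cite{CLM} for a continuous-time model whose noise does not vanish. In SGs, Geng et al.\ \cite{Geng} found that $\det(I-\gamma P_\theta)$ is the weight of an invariant volume for a deterministic learning model without exploration. Our Lemma \ref{lem:volume} is the counterpart of their identity for direct parameterization.

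The classical theorems on avoidance of traps \cite{Pemantle,Benaim,RT} require an unstable direction or a drift that points away from the trap. Theorem \ref{thm:SA} requires neither.

\section{Problem setting and preliminaries}
We use the model of \cite{ZRL}. An SG has agents $i=1,\dots,n$, a finite state space $\cS$, finite action sets $\cA_i$, a transition kernel $P$, rewards $r_i$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. A policy $\theta$ consists of one \emph{block} $\theta_b\in\Delta(\cA_i)$ for each pair $b=(i,s)$. It gives the law of agent $i$'s action at state $s$, and agents randomize independently. Let $\cX$ be the set of policies, and put
\[
J_i(\theta)=\bE\sum_{k\ge0}\gamma^k r_i(s_k,a_k),\qquad
d_\theta(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s),
\]
where $s_0\sim\rho$ and play follows $\theta$. Let $\overline{Q_i^\theta}(s,a_i)$ and $\overline{A_i^\theta}(s,a_i)$ be agent $i$'s $Q$-function and advantage, averaged over the other agents' actions. The largest gain available to one agent by deviating is denoted by $\NEgap(\theta)$.

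\begin{assump}\label{as:game}
All rewards lie in $(0,1]$, and $d_\theta(s)>0$ for all $s\in\cS$ and $\theta\in\cX$.
\end{assump}
The first condition is a normalization of the game. The second is the standing assumption of \cite{ZRL}. For $b=(i,s)$ and $a\in\cA_i$ define
\[
g_{b,a}(\theta)=\frac{1}{1-\gamma}\,d_\theta(s)\,\overline{A_i^\theta}(s,a).
\]
Call a vector \emph{tangent} if each of its blocks sums to zero. The derivative of $J_i$ along a tangent vector $u$ supported on agent $i$'s blocks is $\langle u,g(\theta)\rangle$ \cite[Lemma 3]{ZRL}. A policy is a NE if and only if $g(\theta)\le0$ \cite[Theorem 1]{ZRL}. In that case $g_{b,a}(\theta)=0$ whenever $\theta_{b,a}>0$.

\begin{defi}
A NE $\theta$ is pure if it is deterministic, and mixed otherwise. It is quasi-strict if $g_{b,a}(\theta)<0$ whenever $\theta_{b,a}=0$. It is strict if it is pure and quasi-strict.
\end{defi}
By \cite[Lemmas 2 and 5]{ZRL} this is the usual notion of strictness. Every fully mixed NE is quasi-strict.

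\medskip\noindent\textbf{Faces:} A face of $\cX$ is a set $F=\prod_b\Delta(B_b)$, with $\emptyset\ne B_{(i,s)}\subseteq\cA_i$. Write $\ri F$ for its relative interior, $\cT_F$ for its tangent space, and $\Pi_F$ for the orthogonal projection onto $\cT_F$. Let $\cX_F$ be the set of policies with $\theta_{b,a}>0$ for all $b$ and all $a\in B_b$. For $a\notin B_b$ put
\[
G_{b,a}(\theta)=\frac1{|B_b|}\sum_{a'\in B_b}g_{b,a'}(\theta)-g_{b,a}(\theta).
\]
The \emph{attracting part} $F^+$ of $F$ is the set of $\theta\in\ri F$ at which all the $G_{b,a}$ are positive. Thus $\cX^+=\ri\cX$, and a quasi-strict NE lies in $F^+$ for the face $F$ given by its support.

\medskip\noindent\textbf{Sample-based gradient play:} We study projected REINFORCE \cite{Williams} with exploration, as in \cite{DFG,LOPP,GLMV}. It starts from any $\theta^{(t_0)}\in\cX$ at any time $t_0\ge1$. At iteration $t$ the agents play a fresh episode $(s_k,a_k)_{k=0}^T$ with the policy
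\[
\pi^{(t)}=(1-\alpha_t)\theta^{(t)}+\alpha_tU.
\]
Here $U$ is the uniform policy, and $T$ is independent of play with $\Pr(T\ge k)=\gamma^k$. For $b=(i,s)$ and $a\in\cA_i$, agent $i$ computes
\[
\hat g^{(t)}_{b,a}=\frac{R_iN_{b,a}}{\pi^{(t)}_{b,a}},\quad
R_i=\sum_{k=0}^Tr_i(s_k,a_k),\quad
N_{b,a}=\sum_{k=0}^T\mathbf 1\{s_k=s,\,a_{i,k}=a\},
\]
and updates
\begin{equation}\label{eq:alg}
\theta_b^{(t+1)}=\Proj_{\Delta(\cA_i)}\Big(\theta_b^{(t)}+\eta_{i,t}\big(\hat g_b^{(t)}+\zeta_b^{(t)}\big)\Big).
\end{equation}
Let $\cF_t$ be the history before episode $t$. The correction $\zeta^{(t)}$ is zero in the plain algorithm, and may be any $\cF_{t+1}$-measurable vector subject to the bound below.

\begin{assump}\label{as:steps}
The stepsizes and exploration rates are $\eta_{i,t}=\eta_it^{-p_i}$ and $\alpha_t=\alpha t^{-q}$, where $\eta_i>0$, $\alpha\in(0,1]$, $q>0$ and $\frac12+q<p_i\le1$. Moreover $|\zeta^{(t)}|\le\bar\zeta_t$ for a deterministic sequence with $\sum_t\bar\zeta_t^2<\infty$.
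\end{assump}
Throughout, $|\cdot|$ is the Euclidean or operator norm. We recall that projection onto a simplex has the form
\begin{equation}\label{eq:proj}
(\Proj y)_a=\max\{y_a-\omega,0\},
\end{equation}
where the scalar $\omega$ does not depend on $a$.

\section{Gradient play for general stochastic games}

\subsection{Volume preservation}
Let $P_\theta$ be the state transition matrix under $\theta$, and let $D(\theta)=\det(I-\gamma P_\theta)$. This is positive on $\cX$. The next lemma rests on the known fact that values are linear-fractional in the policy at one state (cf.\ \cite{PD,Dadashi,Geng}).

\begin{lemma}[Invariant volume]\label{lem:volume}
Let $u$ be a tangent vector supported on one block. Then $D^2\langle u,g\rangle$ is constant on every segment of $\cX$ parallel to $u$. Consequently, if $F$ is a face and $H$ is a multiple of the identity on each block, then
\[
\dv_F\big(D^2H\Pi_Fg\big)=0\quad\text{on }\cX_F,
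\]
where $\dv_F$ is the divergence along $\cT_F$.
\end{lemma}
\begin{proof}
Let the block be $(i,s)$, and let $r_{i,\theta}\in\bR^{\cS}$ be the vector of expected stage rewards. Since $J_i=\rho^\top(I-\gamma P_\theta)^{-1}r_{i,\theta}$,
\[
DJ_i=-\det\begin{pmatrix}I-\gamma P_\theta&r_{i,\theta}\\ \rho^\top&0\end{pmatrix}.
\]
Along the segment only row $s$ changes, and it changes affinely. Hence $D$ and $DJ_i$ are affine there, and $D^2J_i'=D\,(DJ_i)'-D'\,(DJ_i)$ has derivative zero. For the second claim, sum over an orthonormal basis of $\cT_F$ whose vectors are each supported on one block.
\end{proof}
The cancellation takes place separately in each block. This is why the agents' relative learning speeds will not matter.

\subsection{Non-convergence without linear instability}
The following theorem is not specific to games. Let $(x_t)_{t\ge t'}$ and $(Y_t)_{t>t'}$ be adapted processes in $\bR^d$, and let $\tau\ge t'$ be a stopping time. Let $H_t$ be deterministic positive definite diagonal matrices, and put $h_t=|H_t|$. Suppose there are constants $L,\lambda>0$, numbers $\beta_t\ge0$, and deterministic maps $f_t:\bR^d\to\bR^d$ and $\Sigma_t:\bR^d\to\bR^{d\times d}$ with the following properties.
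\begin{itemize}
\item[(H1)] $\sum_t(h_t^2+\beta_t^2)<\infty$ and $0\preceq H_{t-1}-H_t\preceq LH_t^2$.
\item[(H2)] $f_t$ is $C^3$, and it and its first three derivatives are bounded by $L$. The map $\Sigma_t$ is $L$-Lipschitz and symmetric, with $\lambda I\preceq\Sigma_t\preceq LI$.
\item[(H3)] On $\{\tau>t+1\}$ we have $x_{t+1}=x_t+H_tY_{t+1}$. On $\{\tau>t\}$ we have $\bE[|Y_{t+1}|^4\mid\cF_t]\le L$ and
\[
\big|\bE[Y_{t+1}\mid\cF_t]-f_t(x_t)\big|+\big|\Cov(Y_{t+1}\mid\cF_t)-\Sigma_t(x_t)\big|\le\beta_t.
\]
\end{itemize}

\begin{theorem}[Avoidance of null sets]\label{thm:SA}
Under (H1)--(H3), every compact set $E\subset\bR^d$ of Lebesgue measure zero satisfies
\[
\Pr\Big(\tau=\infty,\ \ \dist(x_t,E)\to0,\ \ \inf_t\sum_{l=t'}^t\dv(H_lf_l)(x_l)>-\infty\Big)=0.
\]
\end{theorem}

\noindent\textbf{Proof sketch:} The law of $x_t$ may be purely atomic, so volume arguments do not apply to it directly. We smooth it with a Gaussian whose covariance is a small multiple of the stepsize matrix. We also weight each path by the exponential of half its accumulated divergence. The weight cancels the effect of the drift on the $L^2$ norm of the smoothed law. The noise decreases that norm, and at this smoothing scale the decrease absorbs every error term that is not summable. The norm therefore stays bounded, which prevents concentration near $E$. The full proof is in Appendix \ref{app:SA}.

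\subsection{Sample-based learning: the learnable NEs}

\begin{theorem}[Mixed NEs are not learned]\label{thm:main}
Let Assumptions \ref{as:game} and \ref{as:steps} hold. Let $F$ be a face of positive dimension, and let $E\subset F^+$ be compact with volume zero in $F$. Then, for every initial policy,
\[
\Pr\big(\dist(\theta^{(t)},E)\to0\big)=0.
\]
In particular, $\Pr(\theta^{(t)}\to\theta^*)=0$ for every quasi-strict mixed NE $\theta^*$.
\end{theorem}
No condition is placed on the Jacobian at $\theta^*$, and $\theta^*$ need not be isolated. The proof is in Appendix \ref{app:main}. Exploration keeps pushing the iterates off the face $F$, but we show that their distance to it is square-summable. The motion along $F$ then falls under Theorem \ref{thm:SA}, and Lemma \ref{lem:volume} makes its accumulated divergence telescope.

\begin{theorem}[Classification in generic games]\label{thm:generic}
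Fix the states, actions, $P$, $\gamma$ and $\rho$, with $d_\theta>0$ for all $\theta$. The following statements hold for Lebesgue-almost every reward function with values in $(0,1)$. For $n=2$ they also hold for almost every such function with $r_1+r_2\equiv1$.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:steps} and for every initial policy, the events
\[
\{\theta^{(t)}\text{ converges}\},\qquad\{\NEgap(\theta^{(t)})\to0\},
\]
\[
\{\theta^{(t)}\text{ converges to a strict NE}\}
\]
coincide up to null sets. If the game has no pure NE, then almost surely $\limsup_t\NEgap(\theta^{(t)})>0$.
\item[(ii)] Let $\theta^*$ be a strict NE and $\epsilon>0$. Under Assumption \ref{as:steps}, there is a neighborhood of $\theta^*$ such that, for all large $t_0$, the algorithm started there converges to $\theta^*$ with probability at least $1-\epsilon$.
\item[(iii)] For exact gradient play $\theta\mapsto\Proj_{\cX}(\theta+\eta g(\theta))$ with any constant $\eta>0$, a NE is Lyapunov stable if and only if it is strict.
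\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:generic}.

\begin{rmk}
Part (ii) is a version of a result of \cite{GLMV}, included to complete the classification. Part (iii) adds the converse to \cite[Theorem 2]{ZRL}. Part (i) shows that in a generic zero-sum SG without a pure NE, no choice of the exponents $p_1,p_2$ in Assumption \ref{as:steps} gives last-iterate convergence. Even a coordinator who knows the game and sees every episode cannot produce convergence with square-summable corrections.
\end{rmk}

\section{Gradient play with unequal discount factors}\label{sec:unequal}
Now let agent $i$ define $J_i$ with its own discount factor $\gamma_i$. It forms its estimate from stages $0,\dots,T_i$ of the episode, where $\Pr(T_i\ge k)=\gamma_i^k$. Stationary points are still NEs, since that equivalence is proved one agent at a time. However, the determinant in Lemma \ref{lem:volume} now differs between agents.

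Consider matching pennies that continues for as long as the pennies match. Let $\cS=\{0,1\}$, $\cA_1=\cA_2=\{-1,1\}$, and let $\rho$ be uniform. State $1$ is absorbing. From state $0$ play stays at $0$ if $a_1=a_2$, and moves to $1$ otherwise. Define reference rewards
\[
r_1^\circ(0,a)=\frac12+\frac{a_1a_2}4,\qquad r_1^\circ(1,a)=\frac12+\frac{a_1-a_2}8,\qquad r_2^\circ=1-r_1^\circ .
\]

\begin{theorem}[Unequal discounting makes a mixed NE learnable]\label{thm:unequal}
Let $0\le\gamma_1\le\gamma_2<1$. For all $(r_1,r_2)$ in an open neighborhood of $r^\circ$, the game has a unique NE $\theta^*$, which is mixed and quasi-strict. Under Assumption \ref{as:steps} with $p_1=p_2$, and for every initial policy,
\[
\Pr(\theta^{(t)}\to\theta^*)=\begin{cases}0,&\gamma_1=\gamma_2,\\ 1,&\gamma_1<\gamma_2.\end{cases}
\]
\end{theorem}
The proof is in Appendix \ref{app:unequal}. For $\gamma_1>\gamma_2$, exchange the roles of the agents.

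\begin{rmk}
In both cases the Jacobian along the support of $\theta^*$ has two nonzero, purely imaginary eigenvalues; see \eqref{eq:planar}. So Theorem \ref{thm:main} cannot follow from the spectrum, or from gradient domination alone. The second case has no analogue in one-state games, where changing $\gamma_i$ only rescales $J_i$.
\end{rmk}

\section{Conclusion and discussion}
With a common discount factor, the generic limits of sample-based gradient play are exactly the strict NEs. An arbitrarily small difference in discounting breaks this rule on an open set of rewards. Our results concern last iterates and do not exclude guarantees for the best iterate. They also do not cover stepsizes or regularization weights that fail to be square-summable, or the nongeneric NEs that are not quasi-strict. A natural next question is which mixed NEs can be stabilized by a suitable choice of discount factors.

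\begin{thebibliography}{99}
\bibitem{ZRL} R. Zhang, Z. Ren and N. Li, ``Gradient play in stochastic games: stationary points, convergence, and sample complexity,'' arXiv:2106.00198.
\bibitem{LOPP} S. Leonardos, W. Overman, I. Panageas and G. Piliouras, ``Global convergence of multi-agent policy gradient in Markov potential games,'' ICLR, 2022.
\bibitem{GLMV} A. Giannou, K. Lotidis, P. Mertikopoulos and E.-V. Vlatakis-Gkaragkounis, ``On the convergence of policy gradient methods to Nash equilibria in general stochastic games,'' arXiv:2210.08857.
\bibitem{DFG} C. Daskalakis, D. Foster and N. Golowich, ``Independent policy gradient methods for competitive reinforcement learning,'' NeurIPS, 2020.
\bibitem{EA} I. Eshel and E. Akin, ``Coevolutionary instability of mixed Nash solutions,'' \emph{J. Math. Biol.} 18, 1983.
\bibitem{Flokas} L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras, ``No-regret learning and mixed Nash equilibria: they do not mix,'' arXiv:2010.09514.
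\bibitem{GVM} A. Giannou, E.-V. Vlatakis-Gkaragkounis and P. Mertikopoulos, ``Survival of the strictest: stable and unstable equilibria under regularized learning with partial information,'' arXiv:2101.04667.
\bibitem{CLM} P.-L. Cauvin, D. Legacci and P. Mertikopoulos, ``The impact of uncertainty on regularized learning in games,'' arXiv:2506.13286.
\bibitem{Geng} Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang and F. Fu, ``Exploration stabilizes learning dynamics and promotes cooperation in stochastic games,'' arXiv:2601.07142.
\bibitem{Pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.} 18, 1990.
\bibitem{Benaim} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{RT} O. Raimond and P. Tarr\`es, ``Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes,'' arXiv:2311.02978.
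\bibitem{Williams} R. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Machine Learning} 8, 1992.
\bibitem{PD} W. Press and F. Dyson, ``Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent,'' \emph{PNAS} 109, 2012.
\bibitem{Dadashi} R. Dadashi, A. Ali Ta\"iga, N. Le Roux, D. Schuurmans and M. Bellemare, ``The value function polytope in reinforcement learning,'' ICML, 2019.
\bibitem{DL} R. DiPerna and P.-L. Lions, ``Ordinary differential equations, transport theory and Sobolev spaces,'' \emph{Invent. Math.} 98, 1989.
\bibitem{DE} U. Doraszelski and J. Escobar, ``A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification,'' \emph{Theoretical Economics} 5, 2010.
\bibitem{KC} H. Kushner and D. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.
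\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:SA}}\label{app:SA}
The argument is a discrete analogue of the $L^2$ energy estimate for Fokker--Planck equations, with mollification in the spirit of \cite{DL}. We write $\|\cdot\|$ for the norm of $L^2(\bR^d)$. Constants $C$ depend only on $d,L,\lambda$. Increasing $t'$ removes finitely many bounded terms from the sum in the theorem, so we may assume that $\epsilon_t=h_t+\beta_t$ is as small as we wish.

\medskip\noindent\textbf{Step 1: truncation.}
We have $\Pr(\tau>t,\,|Y_{t+1}|>h_t^{-1/2})\le Lh_t^2$. By Borel--Cantelli, almost surely only finitely many of these events occur. Replace $Y_{t+1}$ by $Y_{t+1}\mathbf 1\{|Y_{t+1}|\le h_t^{-1/2}\}$, and also stop at the first time $t+1$ at which this changes $Y_{t+1}$. The first two conditional moments change by at most $Ch_t$, which we absorb into $\beta_t$. Taking a countable union over starting times $t'$, we see that it suffices to treat the case $|Y_{t+1}|\le h_t^{-1/2}$.

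\medskip\noindent\textbf{Step 2: the smoothed law.}
Let $\kappa=\lambda/(8L)$, and let $\varphi_t$ be the density of $\mathcal N(0,\kappa H_t)$. For $t>t'$ put
\[
W_t=\mathbf 1\{\tau>t\}\exp\Big(\frac12\sum_{l=t'}^{t-1}\dv(H_lf_l)(x_l)\Big),\qquad
\mu_t(y)=\bE\big[W_t\,\varphi_{t-1}(y-x_t)\big].
\]
Each $W_t$ is bounded, so $\mu_t$ and all its derivatives are in $L^2$. The same is true of the Gaussian mixtures below, which justifies the integrations by parts. We will prove that
\begin{equation}\label{eq:energy}
\|\mu_{t+1}\|^2\le(1+C\epsilon_t^2)\|\mu_t\|^2 .
\end{equation}

Fix $t$, drop it from $x,W,H,h,\epsilon,f,\Sigma,\varphi$, and write $Y=Y_{t+1}$. Put
\[
\tn=H\nabla,\qquad c=\tfrac12\dv(Hf),\qquad M=\Sigma+ff^\top .
\]
The function $c$ and its first two derivatives are bounded by $Ch$. For a random function $\psi$ write $[\psi](y)=\bE[W\psi(y-x)]$. Define
\[
\mu=[\varphi],\qquad\mu^+=\big[e^{c(x)}\varphi(\cdot-HY)\big].
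\]
By (H3), $0\le\mu_{t+1}\le\mu^+$.

Let $\Psi=\varphi*\varphi$. Then $[\Psi]=\mu*\varphi$, so $\|[\Psi]\|\le\|\mu\|$. In this appendix $O(\delta)$ denotes a function bounded pointwise by $C\delta[\Psi]$. Its $L^2$ norm is thus at most $C\delta\|\mu\|$.

For $0\le j,l\le2$ and $\sigma\in[0,1]$ we have
\begin{equation}\label{eq:gauss}
z\varphi(z)=-\kappa\tn\varphi(z),\qquad
|z|^j\,\big|\tn^l\varphi(z-\sigma HY)\big|\le Ch^{(j+l)/2}\,\Psi(z).
\end{equation}
To check the inequality, substitute $\xi=(\kappa H)^{-1/2}z$. Each factor $z$ or $\tn$ contributes $C\sqrt h$. The shift has length at most $\kappa^{-1/2}$ by Step 1. A polynomial times a standard Gaussian with such a shift is at most $Ce^{-|\xi|^2/4}$.

Expanding a function $v(x)$ around $y$ and using \eqref{eq:gauss} with $z=y-x$ gives
\begin{equation}\label{eq:comm}
\begin{aligned}
{}[v(x)\varphi]&=v\mu+\kappa\nabla v\cdot\tn\mu+O\big(h\sup|\nabla^2v|\big)&&\text{for $v\in C^2$},\\
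[v(x)\tn\varphi]&=v\tn\mu+O\big(h\operatorname{Lip}v\big)&&\text{for Lipschitz $v$}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: one iteration.}
Taylor's formula can be written in divergence form:
\[
\varphi(\cdot-HY)=\varphi-\tn\cdot\Big(Y\varphi-\tfrac12YY^\top\tn\varphi+\varrho\Big),
\]
\[
\varrho=\frac Y2\int_0^1(1-\sigma)^2(Y\cdot\tn)^2\varphi(\cdot-\sigma HY)\,d\sigma .
\]
By \eqref{eq:gauss}, $|\varrho|\le Ch|Y|^3\Psi$. Hence $\mu^+=[e^{c(x)}\varphi]-\tn\cdot\cJ$, where
\[
\cJ=\big[e^{c(x)}\big(Y\varphi-\tfrac12YY^\top\tn\varphi+\varrho\big)\big].
\]
On $\{W>0\}$, the conditional means of $Y$ and $YY^\top$ given $\cF_t$ are within $C\epsilon$ of $f(x)$ and $M(x)$. Let $\nabla f$ be the Jacobian matrix of $f$. Conditioning on $\cF_t$ and using \eqref{eq:comm}, we obtain
\begin{align*}
[e^{c(x)}\varphi]&=\mu+c\mu+\kappa\nabla c\cdot\tn\mu+O(h^2),\\
\cJ&=f\mu+\big(\kappa\nabla f-\tfrac12M\big)\tn\mu+O(\epsilon).
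\end{align*}
Put $\mathcal E=\epsilon\|\mu\|\|\tn\mu\|+\epsilon^2\|\mu\|^2$. Integration by parts gives
\[
\int\mu(\mu^+-\mu)\le\int c\mu^2+\int\mu f\cdot\tn\mu+\int\tn\mu^\top\big(\kappa\nabla f-\tfrac12M\big)\tn\mu+C\mathcal E .
\]
The first two integrals on the right cancel, because
\[
\int\mu f\cdot\tn\mu=\frac12\int Hf\cdot\nabla(\mu^2)=-\int c\mu^2 .
\]
Next, Taylor's formula to first order, with \eqref{eq:gauss} and \eqref{eq:comm}, gives $\mu^+-\mu=-f\cdot\tn\mu+O(\epsilon)$. Therefore
\[
\|\mu^+-\mu\|^2\le\int\tn\mu^\top ff^\top\tn\mu+C\mathcal E .
\]
Insert both bounds into $\|\mu^+\|^2=\|\mu\|^2+2\int\mu(\mu^+-\mu)+\|\mu^+-\mu\|^2$. Since $M-ff^\top\succeq\lambda I$ and $2\kappa|\nabla f|\le\lambda/4$, Young's inequality yields
\begin{equation}\label{eq:onestep}
\|\mu^+\|^2\le\|\mu\|^2-\tfrac{3\lambda}4\|\tn\mu\|^2+C\mathcal E
\le(1+C\epsilon^2)\|\mu\|^2-\tfrac\lambda2\|\tn\mu\|^2 .
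\end{equation}

It remains to account for the change of kernel. The function $\mu_t$ is the convolution of $\mu$ with $\mathcal N(0,\kappa(H_{t-1}-H_t))$. By (H1), the Fourier transforms satisfy $|\hat\mu_t(\xi)|^2\ge(1-\kappa L|H\xi|^2)|\hat\mu(\xi)|^2$. Plancherel's theorem gives
\[
\|\mu\|^2\le\|\mu_t\|^2+\tfrac\lambda8\|\tn\mu\|^2 .
\]
We may assume $C\epsilon^2\le1$, so substituting this into \eqref{eq:onestep} proves \eqref{eq:energy}.

\medskip\noindent\textbf{Step 4: conclusion.}
By \eqref{eq:energy} and (H1), $K=\sup_t\|\mu_t\|$ is finite. Let $E^\delta$ be the closed $\delta$-neighborhood of $E$. For large $t$, the density $\varphi_{t-1}$ gives mass at least $1/2$ to the ball of radius $\delta$. Hence
\[
\bE\big[W_t\mathbf 1\{x_t\in E^\delta\}\big]\le2\int_{E^{2\delta}}\mu_t\le2K\operatorname{vol}(E^{2\delta})^{1/2}.
\]
By Fatou's lemma, the same bound holds for $\bE[\mathbf 1\{\dist(x_t,E)\to0\}\liminf_tW_t]$. As $E$ is compact and null, letting $\delta\to0$ shows that this expectation is zero. On the event in the theorem, $\liminf_tW_t>0$. That event is therefore null.\qed

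\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The gradient estimator}
\begin{lemma}\label{lem:est}
Let $\hat g$ be the estimator for an episode played with policy $\pi$.
\begin{itemize}
\item[(a)] If $\pi\in\ri\cX$, then $\bE\langle u,\hat g\rangle=\langle u,g(\pi)\rangle$ for every tangent $u$.
\item[(b)] If $\pi_{b,a}>0$, then $\bE|\hat g_{b,a}|^j\le C_j\pi_{b,a}^{1-j}$ for every integer $j\ge1$.
\item[(c)] For $\pi\in\cX_F$, the matrix $\Sigma_F(\pi)=\Cov(\Pi_F\hat g)$ is positive definite on $\cT_F$. It is locally Lipschitz on $\cX_F$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In the $k$th term of $N_{b,a}$, split $R_i$ into the rewards before stage $k$ and the rest. The rest contributes $\gamma^k\Pr(s_k=s)\overline{Q_i^\pi}(s,a)$ to $\bE\hat g_{b,a}$. The earlier rewards contribute a quantity independent of $a$. Summing over $k$ shows that $\bE\hat g-g(\pi)$ is constant on each block.

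(b) We have $R_i,N_{b,a}\le T+1$ and $\bE[N_{b,a}\mid T]\le(T+1)\pi_{b,a}$. So $C_j=\bE(T+1)^{2j}$ works.

(c) Only coordinates with $a\in B_b$ enter $\Pi_F\hat g$, and their denominators are positive. Given $T$, the laws of the episode under $\pi$ and $\pi'$ differ by at most $C(T+1)|\pi-\pi'|$ in total variation. A product of two numerators is at most $(T+1)^4$, and $T$ has all moments. This gives the Lipschitz property.

Now let $0\ne u\in\cT_F$, and let $\cS_u$ be the set of states at which some block of $u$ is nonzero. By Assumption \ref{as:game}, there are $k$ and $s\in\cS_u$ such that, with positive probability, $T=k$, $s_k=s$, and $\cS_u$ is not visited before stage $k$. On this event,
\[
\langle u,\hat g\rangle=\sum_iR_i\,u_{(i,s),a_{i,k}}\big/\pi_{(i,s),a_{i,k}} .
\]
Every $R_i$ is positive, and every block of $u$ sums to zero. The sum is therefore positive if each agent picks an action maximizing $u_{(i,s),\cdot}$ over $B_{(i,s)}$, and negative if each picks a minimizing action. Both outcomes have positive probability, so $\langle u,\hat g\rangle$ has positive variance.
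\end{proof}

\subsection{Distance to an attracting face}
\begin{lemma}\label{lem:face}
Let $F$ be a face, possibly a vertex. Let $E\subset F^+$ be compact, and fix $\nu\in(\frac12,\min_ip_i-q)$. For every small enough $\delta>0$ there are $m,C,t_1$, independent of $t_0$, with the following property. Let $t'\ge\max\{t_0,t_1\}$, and let $\tau$ be the first $t\ge t'$ with $\dist(\theta^{(t)},E)>\delta$. Put $z_t=t^\nu\dist(\theta^{(t)},F)$. Then for all $\Lambda>0$,
\[
\Pr\big(z_t>\Lambda\text{ for some }t\in[t',\tau]\ \big|\ \cF_{t'}\big)\le C\Lambda^{-2m}\big(1+z_{t'}^{2m}\big).
\]
\end{lemma}
\begin{proof}
Fix $b=(i,s)$ and let $\sigma=\sum_{a\notin B_b}\theta_{b,a}$. The projection $x_b$ of $\theta_b$ onto the affine hull of $\Delta(B_b)$ has entries $\theta_{b,a}+\sigma/|B_b|$ for $a\in B_b$, so it lies in $\Delta(B_b)$. The vector $w_b=\theta_b-x_b$ sums to zero and satisfies
\[
|w_b|\le\sqrt2\,\sigma,\qquad\langle w_b,g_b(\pi)\rangle=-\sum_{a\notin B_b}\theta_{b,a}G_{b,a}(\pi).
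\]
Write $w=w_b^{(t)}$, $Z=\hat g_b^{(t)}+\zeta_b^{(t)}$, $\eta=\eta_{i,t}$ and $\ell=\eta/\alpha_t\ge\eta$. The functions $G_{b,a}$ have a positive lower bound near $E$, and $\alpha_t,\bar\zeta_t\to0$. By Lemma \ref{lem:est}, there is $c>0$ such that, for all small $\delta$ and large $t$, on $\{\tau>t\}$,
\[
\bE[\langle w,Z\rangle\mid\cF_t]\le-c|w|,\qquad\bE[|Z|^j\mid\cF_t]\le C_j\alpha_t^{1-j}.
\]
We take $\delta\le c\min_i\eta_i/2$, and an integer $m$ with $2m(\min_ip_i-q-\nu)\ge2$.

Projection is nonexpansive and fixes $x_b$, so $|w_b^{(t+1)}|\le|w+\eta Z|$. Taylor's formula and Young's inequality give, on $\{\tau>t\}$,
\begin{align*}
\bE\big[|w_b^{(t+1)}|^{2m}\mid\cF_t\big]
&\le|w|^{2m}-2mc\eta|w|^{2m-1}+C\eta\big(|w|^{2m-2}\ell+\ell^{2m-1}\big)\\
&\le|w|^{2m}-mc\eta|w|^{2m-1}+C\ell^{2m}\\
&\le(1-2m\nu/t)|w|^{2m}+C\ell^{2m}.
\end{align*}
The last line uses $|w|\le\delta$, $\eta\ge\eta_i/t$ and $\nu<1$.

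Let $V_t=t^{2m\nu}\sum_b|w_b^{(t)}|^{2m}$. Since $(1-2m\nu/t)(1+1/t)^{2m\nu}\le1$, we get $\bE[V_{t+1}\mid\cF_t]\le V_t+Ct^{-2}$ on $\{\tau>t\}$. Hence $V_{t\wedge\tau}+C\sum_{l\ge t}l^{-2}$ is a nonnegative supermartingale. As $V_t$ is comparable to $z_t^{2m}$, the maximal inequality proves the lemma.
\end{proof}

\subsection{Proof of the theorem}
Take $\nu,\delta$ as in Lemma \ref{lem:face}, with $\delta$ so small that $\mathcal U=\{\theta\in\cX:\dist(\theta,E)\le\delta\}$ lies in $\cX_F$. For large integers $t',\Lambda$, let $\tau$ now be the first $t\ge t'$ at which
\[
\theta^{(t)}\notin\mathcal U\quad\text{or}\quad\dist(\theta^{(t)},F)>\Lambda t^{-\nu}.
\]
By Lemma \ref{lem:face}, almost every run with $\dist(\theta^{(t)},E)\to0$ has $\tau=\infty$ for some pair $(t',\Lambda)$. It suffices to treat one pair.

Identify the affine hull of $F$ with $\bR^d$ by orthonormal coordinates chosen block by block. Let $H_t$ equal $\eta_{i,t}$ on agent $i$'s coordinates. Put $\pi_t(x)=(1-\alpha_t)x+\alpha_tU$ and
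\begin{align*}
x_t&=\Proj_F\theta^{(t)},&Y_{t+1}&=\Pi_F(\hat g^{(t)}+\zeta^{(t)}),\\
f_t&=\Pi_Fg\circ\pi_t,&\Sigma_t&=\Sigma_F\circ\pi_t .
\end{align*}
Before time $\tau$, the point $x_t$ lies in the compact set $\Proj_F\mathcal U\subset\ri F$. Choose a smooth cutoff $0\le\chi\le1$ that equals one near this set and has compact support in $\ri F$. Extend $f_t$ and $\Sigma_t$ to $\bR^d$ as $\chi f_t$ and $\chi\Sigma_t+(1-\chi)I$.

We check the hypotheses of Theorem \ref{thm:SA}. The policies $\pi_t(x)$ with $x\in\operatorname{supp}\chi$, and $\pi^{(t)}$ with $t<\tau$, all lie in one compact convex subset of $\cX_F$. Smoothness of $g$ and Lemma \ref{lem:est}(c) therefore give (H2).

On $\{\tau>t+1\}$, the coordinates of $\theta_b^{(t+1)}$ in $B_b$ are positive, and $\Pi_F$ removes the common shift $\omega$ in \eqref{eq:proj}. Hence $x_{t+1}=x_t+H_tY_{t+1}$. On $\{\tau>t\}$ we have $|\pi^{(t)}-\pi_t(x_t)|\le\Lambda t^{-\nu}$. So Lemma \ref{lem:est} gives (H3) with $\beta_t=C(\Lambda t^{-\nu}+\bar\zeta_t)$. Finally, (H1) holds because $\nu>\frac12$, $p_i>\frac12$, and $(t-1)^{-p_i}-t^{-p_i}\le Ct^{-2p_i}$ when $p_i\le1$.

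It remains to bound the accumulated divergence. Put $\psi_t=2\log D\circ\pi_t$. These functions are uniformly bounded in $C^2(F)$, and $|\psi_{t+1}-\psi_t|\le C(\alpha_t-\alpha_{t+1})$. By Lemma \ref{lem:volume} and the chain rule, $\dv(e^{\psi_t}H_tf_t)=0$ on $\Proj_F\mathcal U$. Equivalently, $\dv(H_tf_t)=-\langle\nabla\psi_t,H_tf_t\rangle$ there. On $\{\tau=\infty\}$, Taylor's formula gives
\begin{align*}
\dv(H_tf_t)(x_t)={}&\psi_t(x_t)-\psi_{t+1}(x_{t+1})\\
&+\big\langle\nabla\psi_t(x_t),\,H_t(Y_{t+1}-\bE[Y_{t+1}\mid\cF_t])\big\rangle+e_t,
\end{align*}
where $|e_t|\le C(h_t\beta_t+h_t^2|Y_{t+1}|^2+\alpha_t-\alpha_{t+1})$.

The first difference telescopes. The inner products, multiplied by $\mathbf 1\{\tau>t\}$, are the increments of an $L^2$-bounded martingale. Also $\sum_t\bE[|e_t|\mathbf 1\{\tau=\infty\}]<\infty$. The accumulated divergence is therefore almost surely bounded on $\{\tau=\infty\}$. Since $\dist(x_t,E)\le\dist(\theta^{(t)},E)$, Theorem \ref{thm:SA} completes the proof.\qed

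\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}
The next lemma is standard for general-sum games \cite{DE}. We give a proof that also covers the zero-sum class.

\begin{lemma}\label{lem:regular}
For almost every reward function in either class, there are finitely many NEs and all are quasi-strict. At each mixed NE, with support face $F$, the Jacobian of $\Pi_Fg$ along $\cT_F$ is nonsingular.
\end{lemma}
\begin{proof}
Fix $\theta$, and take any $\xi$ with $\langle\theta_b,\xi_b\rangle=0$ for all $b$. In the general-sum class, add $\xi_{(i,s),a_i}$ to $r_i(s,a)$. In the zero-sum class, add $\xi_{(1,s),a_1}-\xi_{(2,s),a_2}$ to $r_1$ and subtract it from $r_2$. Either change leaves the value functions at $\theta$ fixed and adds $\xi$ to the averaged advantages. Since $d_\theta>0$, varying $r$ moves $g(\theta)$ in every direction, modulo vectors that are constant on blocks.

Consequently, for every face $F$, the maps $(\theta,r)\mapsto\Pi_Fg$ and $(\theta,r)\mapsto(\Pi_Fg,G_{b,a})$, with $\theta\in\ri F$ and $a\notin B_b$, are submersions. By the parametric Sard theorem, for almost every $r$, zero is a regular value of all these maps as functions of $\theta$.

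Maps of the second kind have target dimension $\dim F+1$, so they have no zeros. This gives quasi-strictness. Regularity for maps of the first kind gives nonsingularity, and shows that each $\ri F$ contains at most countably many NEs. The set of NEs is semialgebraic, so it is finite.
\end{proof}

\begin{lemma}\label{lem:limit}
Almost surely, $\theta^{(t+1)}-\theta^{(t)}\to0$, and if $\theta^{(t)}$ converges then its limit is a NE.
\end{lemma}
\begin{proof}
We have $\sum_t\eta_{i,t}^2/\alpha_t<\infty$. With Lemma \ref{lem:est}, this gives the first claim. It also shows that $\sum_t\eta_{i,t}\langle u,\hat g^{(t)}-g(\pi^{(t)})\rangle$ converges almost surely for each tangent $u$.

Suppose the limit $\theta$ is not a NE. Then there are $b=(i,s)$ and actions $a,a'$ with $\theta_{b,a'}>0$ and $g_{b,a}(\theta)>g_{b,a'}(\theta)$. Let $u$ be $1$ at $(b,a)$, $-1$ at $(b,a')$, and zero elsewhere. For large $t$ we have $\theta^{(t+1)}_{b,a'}>0$, so \eqref{eq:proj} gives
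\[
\langle u,\theta^{(t+1)}-\theta^{(t)}\rangle\ge\eta_{i,t}\langle u,\hat g^{(t)}+\zeta^{(t)}\rangle .
\]
The right side sums to $+\infty$, which contradicts the boundedness of $\cX$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Take $r$ as in Lemma \ref{lem:regular}.

(i) If $\theta^{(t)}$ converges, then $\NEgap(\theta^{(t)})\to0$ by Lemma \ref{lem:limit} and continuity. If $\NEgap(\theta^{(t)})\to0$, the iterates approach the finite set of NEs. Their increments vanish, so they converge to one NE. By Theorem \ref{thm:main}, this NE is almost surely pure. It is also quasi-strict, hence strict.

(ii) Apply Lemma \ref{lem:face} with $F=E=\{\theta^*\}$, $t'=t_0$ and $\Lambda=\delta t_0^\nu$. Outside an event of probability at most
\[
C\delta^{-2m}\big(t_0^{-2m\nu}+|\theta^{(t_0)}-\theta^*|^{2m}\big),
\]
we have $|\theta^{(t)}-\theta^*|\le\delta(t_0/t)^\nu$ for all $t\le\tau$. This forces $\tau=\infty$ and gives convergence.

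(iii) Strict NEs are stable by \cite[Theorem 2]{ZRL}. Any other NE is mixed and quasi-strict; let $F$ be its support face. By \eqref{eq:proj}, near this NE the update maps $\theta\in F$ to $\theta+\eta\Pi_Fg(\theta)\in F$. The Jacobian of $\Pi_Fg$ at the NE is nonsingular, and it has trace zero by Lemma \ref{lem:volume}. It therefore has an eigenvalue $z\ne0$ with $\operatorname{Re}z\ge0$. Then $|1+\eta z|>1$, so the fixed point is unstable.
\end{proof}

\section{Proof of Theorem \ref{thm:unequal}}\label{app:unequal}
Describe each block by its expected action, so that $\cX=[-1,1]^4$ and projection is coordinatewise clipping. Let $p=p_1=p_2$. Parts (a) and (b) of Lemma \ref{lem:est} hold for each agent with its own discount factor. Hence \eqref{eq:alg} is a projected recursion with steps $t^{-p}$, whose mean field in agent $i$'s coordinates is $2\eta_i\nabla_iJ_i$. Its bias tends to zero. The series of its step-weighted noise terms converges almost surely, since $2p-q>1$.

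We use the Kushner--Clark theorem \cite[Theorem 5.3.1]{KC} in the following form. Such a recursion on a box converges almost surely to $\theta^*$ if $\theta^*$ is globally asymptotically stable for the projected differential equation of the mean field.

\medskip\noindent\textbf{Step 1: reduction to the plane.}
For $r$ near $r^\circ$, action $1$ is strictly dominant for both agents at the absorbing state. The mean field in those two coordinates is bounded below by a positive constant on $\cX$. They reach $1$ in time at most proportional to their initial distance from $1$, and stay there. It therefore suffices to study the square on which both equal $1$.

Let $x,y$ be the agents' expected actions at state $0$. Play stays at that state with probability $(1+xy)/2$. Put $c_i=\gamma_i/(2-\gamma_i)\in[0,1)$, and let $r_i(0;x,y)$ be the expected reward at state $0$. The Bellman equation gives
\[
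J_i=\frac{r_i(1,(1,1))}{1-\gamma_i}+\frac{r_i(0;x,y)-r_i(1,(1,1))}{(2-\gamma_i)(1-c_ixy)} .
\]
The last numerator is affine in each variable. So the mean field has the form
\begin{equation}\label{eq:planar}
\dot x=\frac{u(y)}{(1-c_1xy)^2},\qquad\dot y=-\frac{v(x)}{(1-c_2xy)^2},
\end{equation}
where $u,v$ are polynomials of degree at most two whose coefficients are continuous in $r$. At $r^\circ$ they are positive multiples of $y$ and $x$. For $r$ near $r^\circ$, they have positive derivatives on $[-1,1]$ and zeros $y^*,x^*\in(-1,1)$.

At a stationary point, $y>y^*$ would force $x=1$ and then $y=-1$, a contradiction. The other three cases are symmetric. Hence $(x^*,y^*)$ gives the unique NE $\theta^*$, which is mixed and quasi-strict. If $\gamma_1=\gamma_2$, Theorem \ref{thm:main} proves the claim.

\medskip\noindent\textbf{Step 2: a Lyapunov function.}
Let $\gamma_1<\gamma_2$, so that $c_1<c_2$. Put $R(x,y)=(1-c_2xy)^2/(1-c_1xy)^2$. On the whole square,
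\begin{equation}\label{eq:cross}
\partial_x\partial_y\log R=\frac{2c_1}{(1-c_1xy)^2}-\frac{2c_2}{(1-c_2xy)^2}<0,
\end{equation}
because $c\mapsto c/(1-cxy)^2$ has derivative $(1+cxy)/(1-cxy)^3>0$. Define
\[
V(x,y)=\int_{x^*}^x\frac{v(\xi)}{R(\xi,y^*)}\,d\xi+\int_{y^*}^y\frac{u(\xi)R(x^*,\xi)}{R(x^*,y^*)}\,d\xi .
\]
This function is positive except at $(x^*,y^*)$. Along \eqref{eq:planar},
\[
\dot V=\frac{u(y)v(x)}{(1-c_2xy)^2}\left(\frac{R(x,y)}{R(x,y^*)}-\frac{R(x^*,y)}{R(x^*,y^*)}\right).
\]
The product $u(y)v(x)$ has the sign of $(x-x^*)(y-y^*)$. Integrating \eqref{eq:cross} over the rectangle with corners $(x^*,y^*)$ and $(x,y)$ shows that the parenthesis has the opposite sign. Thus $\dot V\le0$, with equality only on the lines $x=x^*$ and $y=y^*$.

At the boundary of the square, projection deletes outward velocity components. These contribute positively to $\dot V$, so deleting them only lowers $\dot V$. A trajectory starting on one of the two lines, away from $(x^*,y^*)$, leaves their union immediately by \eqref{eq:planar}. LaSalle's principle now shows that $(x^*,y^*)$ is globally asymptotically stable on the square. By Step 1, $\theta^*$ is globally asymptotically stable on $\cX$, and the Kushner--Clark theorem gives $\theta^{(t)}\to\theta^*$ almost surely.\qed

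\end{document}
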